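# Soundness of the Ranking Supermartingale Rule for Prob-Solvable Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moosbrugger, Bartocci, Katoen and Kovács prove positive almost sure termination (PAST) of Prob-solvable loops with a witness that is positive while the loop runs and eventually decreases by a constant in expectation. Their rule, which underlies the tool Amber, does not bound the witness from below at loop exit. We ask when this is sound, for polynomial witnesses and loops with finitely many branches of constant probability. It is not sound in general: the published algorithm accepts a two-variable affine loop with infinite expected runtime, and PAST is undecidable among the loops it accepts. We then locate the cause. Each iteration multiplies a monomial by a random factor and adds lower terms. We prove that the rule is sound if no monomial on which the witness depends has both a factor below one and a factor above one. Conversely, every finite set of non-negative factors with members on both sides of one occurs in a counterexample. Without any condition on the factors, the rule still guarantees a polynomially decaying runtime tail, but the exponent can be arbitrarily small.

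**Keywords:** Probabilistic Programs · Expected Runtime · Ranking Supermartingales · Optional Stopping · Random Matrix Products

## 1 Introduction

*Ranking functions and their value at exit.* A ranking function for a deterministic loop has to be non-negative only while the guard holds. Its value after the last iteration is irrelevant. For probabilistic loops this value matters, since a very negative outcome in a terminating branch can pay for an increase in a surviving one. The classical rule for ranking supermartingales (RSMs) therefore bounds the witness from below at exit as well [2,5]. It proves that the expected runtime is finite, that is, PAST.

*The guard as a witness.* Moosbrugger et al. [9] automate termination analysis for Prob-solvable loops, which have polynomial updates with acyclic dependencies and no conditionals. For a guard $G>0$, they take the polynomial $G$ itself as the witness. This choice is possible because their RSM-Rule has no condition at exit. Following [11], we call such witnesses *lazy*.

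Lazy witnesses are known to prove almost sure termination (AST) in settings that include ours [11,12]. The rule of [9] concludes PAST. We ask: *for which Prob-solvable loops is this conclusion correct?*

```
(a)  x := 1; y := 1
     while x > 0:
         y := 4y [1/2] 0
         x := x-1+y [1/2] x-1-y

(b)  x := 10; t := 0; f := 1; v := 1; y := 1
     while x > 0:
         t := t+1
         f := f [1/2] 0
         v := 3v+f [1/2] 3v-3f
         y := y/2+1 [1/2] y-1
         x := x-1+(v+t*y) [1/2] x-1-(v+t*y)

(c)  x := 1; t := 0
     while x > 0:
         t := t+1
         if x > 1 then x := x-1
         else x := x-1+4t [1/2] x-1-4t
```

**Fig. 1.** In each program, $x$ decreases by exactly $1$ per iteration in expectation. Programs (a) and (b) are Prob-solvable. Only (b) is PAST.

*Two obstacles.* Program 1a is accepted by the rule and is not PAST. Its stake $y$ grows for a while and then vanishes, after which the winnings must be counted down. Program 1c fails in a similar way, although its stake grows only linearly. So even polynomial bounds on all variables do not justify the rule in general. A soundness proof has to use the absence of conditionals.

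*Straddling multipliers.* In Program 1a, the variable $y$ is multiplied by $4$ or by $0$. We say that the set $\{0,4\}$ *straddles* $1$. Our main result is that this is the only way in which the rule can fail, provided that one inspects monomials and not just variables. The result covers Program 1b, which combines a reset, random contraction, polynomial growth and exponential growth.

*Main contributions.* For Prob-solvable loops as defined in [9] and polynomial witnesses, we prove the following.

1. For every straddling set of multipliers and every $\alpha>0$, the rule accepts a two-variable affine loop with these multipliers whose runtime $T$ has $\mathbb E(T^\alpha)=\infty$. PAST is undecidable among accepted loops (Section 3).
2. Every accepted loop satisfies $\mathbb P(T>n)=O(n^{-\beta})$ for some $\beta>0$ (Section 4).
3. The rule is sound whenever no monomial on which the witness depends has straddling multipliers. This requires neither bounded differences nor an assumption on the runtime, and it gives a simple repair of the algorithm (Section 5).

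Our negative results concern the published rule and algorithm. We have not run the implementation.

## 2 Preliminaries

We write $a\wedge b=\min(a,b)$, $a^-=\max(-a,0)$, $\|X\|_q=\mathbb E(|X|^q)^{1/q}$, and $\mathbb E(X;E)=\mathbb E(X\mathbf 1_E)$. We use optional stopping at bounded times, the maximal inequality for non-negative supermartingales, and the Paley–Zygmund inequality. We also use Burkholder's inequality in the form $\|\sum_i d_i\|_4^2\le C\sum_i\|d_i\|_4^2$ for martingale differences $d_i$.

### 2.1 Programming Model

A *Prob-solvable loop* [1,9] has real variables $x_{(1)},\dots,x_{(m)}$, fixed initial values, and a guard $G>0$ with $G$ a polynomial. The body updates the variables in order. For $x_{(j)}$ it picks one of finitely many assignments $x_{(j)}:=a\,x_{(j)}+P$, independently and with constant positive probabilities. The *self-coefficient* $a$ is non-negative, and $P$ is a polynomial in the preceding variables.

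A *letter* is a choice of one assignment for each variable. Let $\Omega$ be the set of letters and $p_\omega$ the probability of $\omega$. Fix $p\in(0,1/2]$ with $p\le p_\omega$ for all $\omega$. A run is driven by i.i.d. letters $\omega_1,\omega_2,\dots$, and $\mathcal F_n$ is generated by the first $n$ of them.

We let the body run forever and write $M_n$ for the value of a polynomial $M$ after $n$ iterations. The *runtime* is $T=\inf\{n:G_n\le0\}$. The loop is AST if $\mathbb P(T<\infty)=1$ and PAST if $\mathbb E(T)<\infty$.

Order monomials lexicographically, with later variables more significant. A letter $\omega$ turns a monomial $u$ into $\lambda_u(\omega)\,u$ plus a linear combination of smaller monomials [9, Lemma 2]. Here $\lambda_u(\omega)$ is the corresponding product of self-coefficients. As in [9], put
$$\mathrm{Rec}(u)=\{\lambda_u(\omega):\omega\in\Omega\}.$$
Let $\mathrm{Dep}(M)$ be the least set that contains the monomials of $M$ and, with each monomial, all monomials in its updates. It is finite by König's lemma, since the order is well-founded.

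**Definition 1 (Straddling).** A finite set $R\subset[0,\infty)$ *straddles* if $\min R<1<\max R$. A polynomial $M$ is *straddle-free* if $\mathrm{Rec}(u)$ straddles for no $u\in\mathrm{Dep}(M)$.

### 2.2 The Ranking Rule

**Definition 2 (Lazy RSM).** A polynomial $M$ is a *lazy RSM* if there are $\epsilon>0$ and $i_0$ such that, for all $n\ge i_0$,
$$T>n\quad\Longrightarrow\quad M_n\ge0\ \text{ and }\ \mathbb E(M_{n+1}-M_n\mid\mathcal F_n)\le-\epsilon. \tag{1}$$

Every polynomial that satisfies the premises of the RSM-Rule [9, Theorem 1], or of its relaxation [9, Theorem 4], is a lazy RSM. Algorithm 2 of [9] tests these premises for $M=G$. In particular, it reports PAST whenever $\mathbb E(G_{n+1}-G_n\mid\mathcal F_n)$ is the constant $-1$, as it is in all our counterexamples.

### 2.3 Loops as Linear Systems

A *system* consists of a real vector space $V$ of finite dimension $r$, a linear functional $g$, and linear maps $A_\omega$ for $\omega\in\Omega$. In some common basis, the $A_\omega$ must be lower triangular with non-negative diagonals $\lambda_1(\omega),\dots,\lambda_r(\omega)$. The functions $\lambda_j$ are the *multipliers*. A multiplier is *expanding* if it takes a value above $1$. A system without such multipliers is *non-expanding*.

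For a word $w=\omega_1\cdots\omega_n$, put $A_w=A_{\omega_n}\cdots A_{\omega_1}$ and $\lambda_j(w)=\prod_i\lambda_j(\omega_i)$. A start vector $z$ determines the processes
$$Z_n=A_{\omega_1\cdots\omega_n}z,\qquad M_n=g(Z_n).$$
Fix a norm with $|g(z)|\le|z|$ and a bound $K\ge2$ on the operator norms of the $A_\omega$. We use two standard facts.

- **(F1)** If a subspace is invariant under a family of products $A_w$, this family is simultaneously triangular on the subspace and on the quotient. The diagonal entries $\lambda_j(w)$ are divided between the two, with a division of indices that does not depend on $w$.
- **(F2)** In a non-expanding system, $\|A_w\|\le C(|w|+1)^{r}$ for all $w$.

A system is *observable* if $\max_{|w|\le r}|g(A_wz)|$ is a norm, and we then use this norm. Every system has an observable quotient with the same process $M_n$. Indeed, the subspaces $\{z:g(A_wz)=0\text{ for all }|w|\le k\}$ decrease with $k$ and stabilize by $k=r$, and we factor out their invariant limit. We ignore the trivial case of a zero quotient.

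**Definition 3 (Admissible Pair).** Let $z\in V$ and let $T$ be any stopping time. The pair $(z,T)$ is *$\epsilon$-ranked*, where $\epsilon>0$, if (1) holds for all $n\ge0$. It is *admissible* if this holds with $\epsilon=0$.

Both properties survive a restart: conditionally on a history $w$ with $T>|w|$, the pair $(A_wz,T-|w|)$ has the same property.

Given a loop with a lazy RSM $M$, the values of the monomials in $\mathrm{Dep}(M)$ form a system with multipliers $\lambda_u$. Pass to its observable quotient, and condition on each of the finitely many histories of length $i_0$. *It therefore suffices to prove runtime bounds for $\epsilon$-ranked pairs in observable systems.*

In statements about systems, $C,c>0$ denote constants that may change from line to line. They may depend on the system, the probabilities and $\epsilon$, but not on $z$ or $T$ unless we say so.

## 3 Limits of the Ranking Rule

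**Example 1 (Unsoundness).** In Program 1a, suppose that the first $n\ge1$ iterations choose the left branch of both updates, and that iteration $n+1$ resets $y$. This has probability $4^{-n}/2$. Then $x_n\ge4^n$, and $x$ subsequently decreases by $1$ per iteration, so $T\ge4^n$. These events are disjoint. Hence $\mathbb E(T)\ge\sum_{n\ge1}1/2=\infty$, which refutes Theorem 1 of [9] as stated.

In Program 1c, the coin is tossed in iterations $1,5,25,\dots$. Thus $\mathbb P(T\ge5^k)=2^{-k}$, and again $\mathbb E(T)=\infty$.

Neither the reset nor the large factor in Program 1a is essential.

**Theorem 1 (Every Straddling Set Admits a Counterexample).** Let $R$ straddle and let $\alpha>0$. There is a Prob-solvable loop with two variables, affine updates and guard $x>0$ such that $\mathrm{Rec}(x)=\{1\}$, $\mathrm{Rec}(y)=R$,
$$\mathbb E(x_{n+1}-x_n\mid\mathcal F_n)=-1\ \text{ for all } n,\qquad\text{and}\qquad \mathbb E(T^\alpha)=\infty.$$

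*Proof.* Choose a random variable $\lambda$ with support $R$ such that $\mathbb E(\log\lambda)<0$ and $m:=\mathbb E(\lambda^\alpha)>1$. If $0\in R$, put almost all mass on $\max R$. Otherwise, start from a law with support $R$ and $\mathbb E(\log\lambda)=0$. It has $m>1$ by strict convexity, and we move a little mass to $\min R$.

Choose $\delta\in(0,1)$ with $(1-\delta)m>1$. Start with $x=1$ and $y=1/\delta$, and use the body
$$y:=\lambda y;\qquad x:=x-1+\delta y\ \ [1-\delta]\ \ x-1-(1-\delta)y,$$
where $\lambda$ is drawn afresh in each iteration. The expected change of $x$ is $-1$. Let $Y_n=\delta y_n$, the product of the first $n$ draws.

Let $E_n$ be the event that $Y_k\ge1$ for all $k\le n$ and that the first $n$ updates of $x$ take the left branch. On $E_n$ we have $T>n$ and $x_n\ge Y_n$. Under the law of $\lambda$ reweighted by $\lambda^\alpha/m$, the mean of $\log\lambda$ is positive, because $\mathbb E(\lambda^\alpha\log\lambda^\alpha)\ge m\log m>0$. Under this law, the walk $\log Y_k$ therefore stays non-negative forever with positive probability. Consequently,
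$$\mathbb E(Y_n^\alpha;E_n)\ge c\,((1-\delta)m)^n.$$

Under the original law, $S=\sum_{k\ge1}Y_k$ is almost surely finite. Choose $s$ with $\mathbb P(S\le s)>0$, and $\ell\ge1$ with $(\min R)^\ell s\le\delta/2$. Consider the event that iterations $n+1,\dots,n+\ell$ choose $\min R$ and the left branch, and that the copy of $S$ formed from the later draws is at most $s$. This event is independent of $\mathcal F_n$, and its probability is positive and independent of $n$.

If it occurs together with $E_n$, then $\sum_{k>n+\ell}y_k\le Y_n/2$. Hence $x_{n+k}\ge Y_n/2-k$ for all $k$, and $T\ge Y_n/2$. We obtain $\mathbb E(T^\alpha)\ge c\,((1-\delta)m)^n$ for every $n$. ∎

No computable side condition separates the correct verdicts from the incorrect ones exactly.

**Theorem 2 (Undecidability).** PAST is undecidable for Prob-solvable loops with integer data and fair coins whose guard polynomial has constant expected change $-1$.

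*Proof.* It is undecidable whether an integer polynomial $P(z_1,\dots,z_k)$ has a root in $\mathbb N^k$ [7]. Put $\kappa=2^{k+2}$ and consider:

```
f := 1; y := 1; z1 := 0; ...; zk := 0; x := 1
while x > 0:
    f  := f [1/2] 0
    y  := κ*y
    zj := zj+f [1/2] zj                    (j = 1,...,k)
    x  := x-1+y*(f+P(z)^2) [1/2] x-1-y*(f+P(z)^2)
```

Suppose that $P$ has a root. For each large $n$, fix $n$ letters that keep $f=1$, lead $z$ to the root, and always take the left branch for $x$. Let iteration $n+1$ reset $f$. These events are disjoint, have probability $\kappa^{-n}/2$, and imply $T\ge\kappa^n$. So the loop is not PAST.

Suppose that $P$ has no root, and let $\tau$ be the iteration that first resets $f$. Then $x_{\tau-1}\le C^\tau$ for a constant $C$. From iteration $\tau$ on, $P(z)^2$ has a fixed value $q\ge1$. For $n\ge\tau$ we have $x_n\le C^\tau+2q\kappa^n$, so the right branch in iteration $n+1$ gives $x_{n+1}\le C^\tau-\kappa^n$. After $O(\tau)$ iterations, each further iteration therefore terminates the loop with probability at least $1/2$. Since $\mathbb E(\tau)=2$, the loop is PAST. ∎

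In this construction no variable has straddling multipliers, but the monomial $fy$ does.

## 4 Polynomial Runtime Tails

A lazy witness can profit from its value at exit only when exit is imminent. This idea underlies the coin-tossing states of [11]. In a linear system, looking $r$ steps ahead also bounds the size of the profit.

**Lemma 1 (Maximal Inequality).** For every observable system there is an $\alpha\in(0,1/4]$ such that all admissible pairs and all $L>0$ satisfy
$$\mathbb P(\exists n<T:\ |Z_n|>L|z|)\le CL^{-\alpha}.$$

*Proof.* Call a time $n<T$ *safe* if $\mathbb P(T\le n+r\mid\mathcal F_n)=0$, and *risky* otherwise. At a risky time, this probability is at least $p^r$. At a safe time, $M$ is a non-negative supermartingale for the next $r$ steps, so each step multiplies it by at most $1/p$. Thus
$$|Z_n|\le p^{-r}M_n\qquad\text{at safe times } n. \tag{2}$$

Put $\rho_0=0$. Round $j$ *starts* if $\rho_j<T$. In that case, let $\sigma_j$ be the first risky time from $\rho_j$ on, possibly infinite, and put $\rho_{j+1}=\sigma_j+r$. All times in $[\rho_j,\sigma_j)$ are safe. Round $k$ starts with probability at most $(1-p^r)^k$.

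Let $R_j$ be the supremum of $|Z_n|/|Z_{\rho_j}|$ over $\rho_j\le n\le\rho_{j+1}$. Put $R_j=1$ if the round does not start or $Z_{\rho_j}=0$. From time $\rho_j$ on, $M_{n\wedge\sigma_j}$ is a non-negative supermartingale with initial value at most $|Z_{\rho_j}|$. By (2),
$$R_j\le K^{r+1}\max\Big(1,\ p^{-r}\sup_{n\ge\rho_j}M_{n\wedge\sigma_j}/|Z_{\rho_j}|\Big).$$
Hence $\mathbb P(R_j>t\mid\mathcal F_{\rho_j})\le C/t$, and $\mathbb E(R_j^{1/2}\mid\mathcal F_{\rho_j})\le C_1$ for a constant $C_1\ge2$. The probability in the lemma is thus at most
$$(1-p^r)^k+\mathbb P(R_0\cdots R_{k-1}>L)\le(1-p^r)^k+C_1^kL^{-1/2}.$$
For $L\ge1$, take $k=\lfloor\log L/(4\log C_1)\rfloor$. For $L<1$ the claim is trivial. ∎

**Theorem 3 (Polynomial Tails).** Every Prob-solvable loop with a polynomial lazy RSM satisfies $\mathbb P(T>n)=O(n^{-\beta})$ for some $\beta>0$.

*Proof.* Consider an $\epsilon$-ranked pair and the rounds above. Optional stopping gives $\mathbb E(\sigma_j-\rho_j\mid\mathcal F_{\rho_j})\le|Z_{\rho_j}|/\epsilon$ in every round that starts. Apply Markov's inequality to the total length of those rounds $j<k$ that start with $|Z_{\rho_j}|\le L|z|$. This yields
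$$\mathbb P(T>n)\le(1-p^r)^k+CL^{-\alpha}+\frac kn\Big(r+\frac{L|z|}{\epsilon}\Big).$$
With $L=\sqrt n$ and $k=\lceil n^{1/4}\rceil$, we obtain $\beta=\alpha/2$. ∎

By Theorem 1, no single $\beta$ works for all loops, even with two variables.

## 5 Soundness for Straddle-Free Witnesses

We first treat non-expanding systems. If such a system is likely to survive $2N$ steps, its increments are of order $M_0/\sqrt N$ after an initial phase. Moreover, they cannot grow abruptly afterwards, as they do in Program 1c. This bounds the expected *undershoot* $M_T^-$ (Sections 5.1 and 5.2). We then add expanding multipliers (Section 5.3) and repair the algorithm (Section 5.4).

### 5.1 Moments of Non-Expanding Systems

Fix a non-expanding system. The matrix $\sum_\omega p_\omega A_\omega\otimes A_\omega$ is triangular with diagonal in $[0,1]$. For every functional $f$ we therefore have
$$\mathbb E(f(Z_n)^2)=Q(n)+O(\gamma^n)$$
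with a polynomial $Q$ and some $\gamma<1$. Mixed second moments for two start vectors have the same form. We call $\deg Q$ the *degree* of $(f,z)$, and use degree $-1$ for $Q=0$.

**Lemma 2 (Fourth Moments).** If $(f,z)$ has degree $d\ge0$, then $\|f(Z_n)\|_4=O(n^{d/2})$. If it has degree $-1$, then $\|f(Z_n)\|_4$ decays exponentially. Here the constants may depend on $f$ and $z$.

*Proof.* The second claim holds because $|f(Z_n)|$ is polynomially bounded by (F2).

For the first claim, fix $z$ and use induction on the dimension of $U=\operatorname{span}_w\{f\circ A_w\}$. Applying (F1) to the transposed maps gives an invariant hyperplane $U'\subset U$ and a multiplier $\lambda$ such that $f\circ A_\omega-\lambda(\omega)f\in U'$ for all $\omega$. Conditioning on the last $|w|$ letters shows that
$$\|f(A_wZ_n)\|_2^2\le p^{-|w|}\|f(Z_{n+|w|})\|_2^2.$$
So all members of $U$ have degree at most $d$. The induction hypothesis, applied to a basis of $U'$, gives
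$$\|h(Z_n)\|_4\le C|h|(n+1)^{d/2}\qquad(h\in U'). \tag{3}$$

*Case 1: $\lambda\not\equiv1$.* Then $\|\lambda\|_4<1$. By independence and (3),
$$\|f(Z_{n+1})\|_4\le\|\lambda\|_4\,\|f(Z_n)\|_4+C(n+1)^{d/2},$$
which proves the claim.

*Case 2: $\lambda\equiv1$.* Put $\bar A=\sum_\omega p_\omega A_\omega$ and $\varphi_k^\omega=f\circ\bar A^k\circ(A_\omega-\bar A)$. Since all $A_\omega$ act as the identity on $U/U'$, we have $\varphi_k^\omega\in U'$. The Doob martingale of $f(Z_n)$ gives
$$f(Z_n)-\mathbb E(f(Z_n))=\sum_{i<n}\varphi^{\omega_{i+1}}_{n-1-i}(Z_i).$$
For a sequence $\psi$ in $U'$, put $S_q(\psi,n)=\sum_{i<n}\|\psi_{n-1-i}(Z_i)\|_q^2$. Orthogonality gives $S_2(\varphi^\omega,n)=O(n^d)$. By Burkholder's inequality, it suffices to show that $S_4(\varphi^\omega,n)=O(n^d)$ for each $\omega$.

The eigenvalues of $\bar A$ lie in $[0,1]$. So $\varphi_k^\omega$ is a polynomial $\pi_k=\sum_ak^ah_a$ with $h_a\in U'$, plus an exponentially decaying remainder. By (3), the remainder contributes $O(n^d)$ to both $S_2$ and $S_4$. Hence $S_2(\pi,n)=O(n^d)$, and summing over $n\le2N$ gives
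$$\sum_{i<N}\sum_{k<N}\|\pi_k(Z_i)\|_2^2=O(N^{d+1}).$$
For polynomials of bounded degree and large $N$, we have $\sum_{k<N}(\sum_ac_ak^a)^2\ge c\sum_ac_a^2N^{2a+1}$. This holds because the normalized Gram matrices converge to the positive definite Hilbert matrix. Therefore
$$\sum_{i<N}\|h_a(Z_i)\|_2^2=O(N^{d-2a}). \tag{4}$$

By the induction hypothesis, (4) also holds for the $4$-norm. Indeed, if $h_a$ has degree $d'\ge0$, the sum in (4) is $\Theta(N^{d'+1})$ and its $4$-norm version is $O(N^{d'+1})$. If $h_a$ has degree $-1$, the two sums either both vanish identically or both converge to positive limits. We conclude that $S_4(\pi,n)\le C\sum_an^{2a}n^{d-2a}=O(n^d)$. ∎

We will restart the system from random states, so we need a version that is uniform in $z$. Put
$$\mu_N(z)=\Big(\frac1N\sum_{N\le i<2N}\mathbb E(f(Z_i)^2)\Big)^{1/2}.$$

**Lemma 3 (Extrapolation).** For each functional $f$ there are $C$, $D\ge0$, $N_0$ and $\gamma\in(0,1)$ such that, for all $z$ and all $n\ge N\ge N_0$,
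$$\|f(Z_n)\|_4\le C(n/N)^D\big(\mu_N(z)+\gamma^N|z|\big).$$

*Proof.* The start vectors of degree at most $d$ form a subspace $V_d$. Extend a basis of $V_{-1}$ successively to bases of $V_0,V_1,\dots$. Call the added vectors $b_j$ and their degrees $d_j$. Write $z=z'+\sum_jc_jb_j$ with $z'\in V_{-1}$. Lemma 2, applied to the basis vectors, gives
$$\|f(Z_n)\|_4\le C\gamma^n|z|+C\sum_j|c_j|n^{d_j/2},\qquad\mu_N(z')\le C\gamma^N|z|.$$
Since $\mu_N$ is a seminorm, it remains to prove that $\mu_N(\sum_jc_jb_j)^2\ge c\sum_jc_j^2N^{d_j}$ for large $N$.

Let $X_n^j=f(A_{\omega_1\cdots\omega_n}b_j)$. By the form of the mixed moments and the Cauchy–Schwarz inequality, the limits
$$e_{jl}=\lim_nn^{-(d_j+d_l)/2}\,\mathbb E(X_n^jX_n^l)$$
exist. They form a positive semidefinite matrix. The quadratic forms $\xi\mapsto\mu_N(\sum_j\xi_jN^{-d_j/2}b_j)^2$ converge to
$$\xi\mapsto\int_1^2\sum_{j,l}e_{jl}\,\xi_j\xi_l\,t^{(d_j+d_l)/2}\,dt.$$
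It suffices to show that this limit is positive definite.

Suppose that it vanishes at some $\xi\ne0$. The integrand is a polynomial in $\sqrt t$ that is non-negative on $[1,2]$, so it is the zero polynomial. Let $d=\max\{d_j:\xi_j\ne0\}$. The vanishing of the coefficient of $t^d$ means that $\sum_{d_j=d}\xi_jb_j\in V_{d-1}$. This contradicts the choice of the basis. ∎

### 5.2 Bounding the Undershoot

**Lemma 4 (Likely Survival Forces Small Increments).** For every non-expanding system there are $\delta,\gamma\in(0,1)$, $D\ge0$ and $N_0$ with the following property. If $(z,T)$ is admissible, $N\ge N_0$ and $\mathbb P(T\le2N)\le\delta$, then for all $n\ge N$,
$$\|M_{n+1}-M_n\|_4\le C(n/N)^D\big(M_0/\sqrt N+\gamma^N|z|\big).$$

*Proof.* Apply Lemma 3, with common constants, to the finitely many functionals $f=g\circ A_\omega-g$. Fix one of them and put $\mu=\mu_N(z)$. It suffices to show that $\mu>\gamma^N|z|$ implies $\mu\le CM_0/\sqrt N$.

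Let $J$ be uniform on $\{N,\dots,2N-1\}$ and independent of the run. Then $\|f(Z_J)\|_2=\mu$, and Lemma 3 gives $\|f(Z_J)\|_4\le C\mu$. The letter $\omega_{J+1}$ is independent of $Z_J$ and equals $\omega$ with probability at least $p$. So the Paley–Zygmund inequality gives a constant $c_1\in(0,1)$, depending only on the system and its probabilities, with
$$\mathbb P\big((M_{J+1}-M_J)^2\ge\mu^2/2\big)\ge c_1. \tag{5}$$

Set $\delta=pc_1/4$. The hypothesis then implies $T>0$. Let $\sigma$ be the first $n$ such that $M_n>4M_0/c_1$ or $\mathbb P(T\le n+1\mid\mathcal F_n)>0$. The process $M_{n\wedge\sigma}$ is a non-negative supermartingale, and it is bounded by $L=4M_0/(pc_1)$. Counting the two reasons for stopping separately gives
$$\mathbb P(\sigma<2N)\le c_1/4+\delta/p=c_1/2. \tag{6}$$

The process $Y_n=L-M_{n\wedge\sigma}$ is a submartingale with values in $[0,L]$. Hence $\mathbb E((Y_{n+1}-Y_n)^2)\le\mathbb E(Y_{n+1}^2)-\mathbb E(Y_n^2)$, and these terms sum to at most $L^2$. Together with (5) and (6), this gives
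$$\frac{c_1\mu^2}4\le\mathbb E\big((M_{J+1}-M_J)^2;J<\sigma\big)\le\frac{L^2}N.\qquad∎$$

**Theorem 4 (Integrable Undershoot).** In a non-expanding system, every admissible pair satisfies $\mathbb E(M_T^-;T<\infty)\le C|z|$. Every $\epsilon$-ranked pair satisfies $\mathbb E(T)\le C|z|/\epsilon$, with $C$ independent of $\epsilon$.

*Proof.* Put $h(n)=|z|+\mathbb E(M_T^-;T\le n)$. The process $M_{n\wedge T}$ is a supermartingale. So every stopping time $\sigma\le n$ satisfies
$$\mathbb E(M_\sigma;\sigma<T)\le h(n). \tag{7}$$

Let $n$ be large, and take the constants of Lemma 4. Put $\eta=1/(8D+4)$, $N=\lceil n^{1-\eta}\rceil$ and $k=\lfloor n/(2N)\rfloor$. Call a time $t\in\{0,2N,\dots,2N(k-1)\}$ *calm* if
$$T>t\quad\text{and}\quad\mathbb P(T\le t+2N\mid\mathcal F_t)\le\delta.$$
Let $\sigma$ be the first calm time, or $\infty$ if there is none. Then $\mathbb P(T>n,\ \sigma=\infty)\le(1-\delta)^k$.

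On $\{n<T\le2n\}$ we have $M_{T-1}\ge0$, and therefore
$$M_T^-\le\Delta:=\max_{n\le i<2n}|M_{i+1}-M_i|.$$
On $\{\sigma<\infty\}$, apply Lemma 4 to the pair restarted at $\sigma$, noting that $N\le i-\sigma\le2n$. The expected maximum of $n$ variables is at most $n^{1/4}$ times their largest $4$-norm. Hence
$$\mathbb E(\Delta\mid\mathcal F_\sigma)\le Cn^{1/4+\eta D}\big(n^{-(1-\eta)/2}M_\sigma+\gamma^N|Z_\sigma|\big).$$
By the choice of $\eta$, the coefficient of $M_\sigma$ is $Cn^{-1/8}$. By (F2), both $\Delta$ and $|Z_\sigma|$ are at most $Cn^r|z|$. Applying (7) to $\sigma\wedge n$, we obtain
$$h(2n)-h(n)\le Cn^{-1/8}h(n)+Cn^{r+1}\big(\gamma^N+(1-\delta)^k\big)|z|\le Cn^{-1/8}h(n).$$

This holds for all $n$ from some $n_0$ on, where $n_0$ does not depend on the pair. We have $h(n_0)\le C|z|$, and the product $\prod_j(1+C(2^jn_0)^{-1/8})$ converges. So $\sup_nh(n)\le C|z|$, which is the first claim.

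For an $\epsilon$-ranked pair, $\epsilon\,\mathbb E(T\wedge n)\le M_0-\mathbb E(M_{T\wedge n})\le h(n)$. Letting $n\to\infty$ gives the second claim. ∎

### 5.3 Expanding Multipliers

**Example 2 (Infinite Undershoot).** In Program 1b, suppose that the first iteration resets $f$, so that $v_n=3^n$. Suppose also that $x$ takes its left branch $n-1$ times and then its right branch. This has probability $2^{-n-1}$. For large $n$ it gives $T=n$ and $x_T=-3^n/2+O(n^3)$. Hence $\mathbb E(x_T^-)=\infty$.

Expanding multipliers therefore need a different argument. We show that a run either stays close to a non-expanding subsystem or grows exponentially. In the second case, Lemma 1 forces it to terminate soon. We use the following result.

**Furstenberg–Kifer theorem** [6]. Let $H_1,H_2,\dots$ be i.i.d. invertible real matrices with $\mathbb E(\log^+\|H_1^{\pm1}\|)<\infty$. For every vector $v\ne0$ there is a non-random subspace $W\ni v$, almost surely invariant under $H_1$, such that almost surely
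$$\lim_k\tfrac1k\log|H_k\cdots H_1v|=\lim_k\tfrac1k\log\big\|(H_k\cdots H_1)|_W\big\|.$$

For the rest of this subsection, fix an observable system in which the values of no multiplier straddle. *Every expanding multiplier is then at least $1$ on all letters.*

Let $w_*$ be a word that lists all letters, and put $w_0=w_*^r$. A multiplier $\lambda$ is expanding exactly if $\lambda(w_0)>1$. A *frame* is a word of length $|w_0|$. A *block* is a sequence of frames of which the last, and only the last, is $w_0$. A run splits almost surely into i.i.d. blocks, whose lengths have an exponential moment.

Define the invariant subspace
$$B=\Big\{z:\ \sup_w\,(|w|+1)^{-r}|A_wz|<\infty\Big\}.$$
The map $A_{w_0}$ has no eigenvalue above $1$ on $B$, so $B$ is a non-expanding system. Conversely, (F1) and (F2), applied with frames as letters, give:

- **(F3)** If a subspace is invariant under all frames and $A_{w_0}$ has no eigenvalue above $1$ on it, then it is contained in $B$.

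Write $\bar z$ for the class of $z$ in $V/B$. We use the quotient norm, so $|\bar z|$ is the distance from $z$ to $B$. Let $I=A_{w_0}(V/B)$. At the end of every block, $\bar Z_n$ lies in $I$.

**Lemma 5 (Escape).** For all $z$ with $\bar z\in I\setminus\{0\}$ and all $n$,
$$\mathbb P\Big(\max_{k\le n}|\bar Z_k|\le e^{cn}|\bar z|\Big)\le Ce^{-cn}.$$

*Proof.* *Step 1: blocks act invertibly on $I$.* Let $s$ be the number of multipliers of $V/B$, counted with multiplicity, that vanish at no letter. On $V/B$, the map $A_{w_*}$ has exactly $s$ non-zero eigenvalues, so $\dim I=s$. For a block $w$, the map $A_w$ also has exactly $s$ non-zero eigenvalues, each at least $C^{-|w|}$, and its image lies in $I$. These are therefore the eigenvalues of its restriction $H_w$ to $I$. Since $\|H_w\|\le K^{|w|}$, Cramer's rule gives
$$\|H_w^{\pm1}\|\le C^{|w|}. \tag{8}$$

*Step 2: every invariant subspace grows.* Let $W\subseteq I$ be non-zero and invariant under all $H_w$. Let $W_0$ be the span of the images of $W$ under all sequences of frames, including the empty one. The preimage of $W_0$ in $V$ is invariant under frames and is not contained in $B$. By (F3), $A_{w_0}$ has an eigenvalue above $1$ on this preimage, and hence on $W_0$.

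A corresponding eigenvector lies in $A_{w_0}W_0$. This space is contained in $W$, because a sequence of frames that ends in $w_0$ is a sequence of blocks. By (F1), some multiplier $\lambda$ of the family $H_w|_W$ is therefore expanding. Every product of $k$ blocks has an eigenvalue of at least $\lambda(w_0)^k$ on $W$.

*Step 3: uniform estimates.* Let $H_1,H_2,\dots$ be the maps of the successive random blocks. By Step 2 and the Furstenberg–Kifer theorem, $k^{-1}\log|H_k\cdots H_1v|$ has a positive almost sure limit for every unit vector $v\in I$. By (8), this sequence is uniformly integrable. So there is a least $k(v)$ for which
$$X_v=\log|H_{k(v)}\cdots H_1v|$$
has mean above $1$. For fixed $k$, the mean is continuous in $v$. By compactness, $k(v)\le k_*$ for a constant $k_*$.

By (8), all $|X_v|$ are dominated by a single variable with an exponential moment. Thus, for a small $\theta>0$ independent of $v$,
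$$\mathbb E(e^{-\theta X_v})\le1-\theta+C\theta^2\le e^{-\theta/2}.$$
Starting from $\bar z$, proceed in stages. Each stage reads $k(v)$ blocks, where $v$ is the current direction. The vector $v_i$ after $i$ stages satisfies $\mathbb E(|v_i|^{-\theta})\le e^{-\theta i/2}|\bar z|^{-\theta}$. Hence
$$\mathbb P(|v_i|\le e^{i/4}|\bar z|)\le e^{-\theta i/4}.$$
Take $i=\lfloor c'n\rfloor$ with $c'>0$ small. By a Chernoff bound, the first $k_*i$ blocks have total length at most $n$, except with exponentially small probability. ∎

Escape takes long if $z$ is very close to $B$. During this time, however, Theorem 4 applies.

**Lemma 6 (Runtime after a Block).** Every $\epsilon$-ranked pair with $\bar z\in I$ satisfies $\mathbb E(T)\le C(1+|z|)^2$. If moreover $|\bar z|\ge1$, then $\mathbb E(T)\le C\log(2+|z|)$.

*Proof.* Put $\eta=|\bar z|\le|z|$. If $\eta>0$, Lemmas 1 and 5 give
$$\mathbb P(T>n)\le Ce^{-cn}+C(|z|/\eta)^\alpha e^{-\alpha cn}.$$
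Summing this tail yields
$$\mathbb E(T)\le\mathbb E(T\wedge n_1)+C,\qquad n_1=\lceil C(1+\log(|z|/\eta))\rceil. \tag{9}$$
This proves the second claim, and also the first claim when $\eta>\epsilon/(4K)$.

Now let $\eta\le\epsilon/(4K)$. Choose $b\in B$ with $|z-b|=\eta$, so that $|b|\le2|z|$. Let $n_0\ge1$ be the largest $n$ with $K^n\eta\le\epsilon/4$, where $n_0=\infty$ if $\eta=0$. The process
$$M'_n=g(A_{\omega_1\cdots\omega_n}b)+\epsilon/4$$
satisfies $M_n\le M'_n\le M_n+\epsilon/2$ for $n\le n_0$. Before time $T\wedge n_0$, it is therefore non-negative and has expected change at most $-\epsilon/2$. It belongs to the non-expanding system $B\oplus\mathbb R$, whose last coordinate is constant. Theorem 4 gives
$$\mathbb E(T\wedge n_0)\le C(1+|z|).$$

If $\eta=0$, we are done. Otherwise, the maximality of $n_0$ gives $\log(1/\eta)\le Cn_0$, so $n_1\le Cn_0\log(2+|z|)$. Since $T\wedge n_1\le\max(1,n_1/n_0)\,(T\wedge n_0)$, the claim follows from (9). ∎

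It remains to exclude the behavior of Program 1a, where a run returns to $B$ with exponentially large values.

**Lemma 7 (States near $B$ Are Small).** For every $z$ there is a constant $C$, depending on $z$, such that for all words $w$,
$$|\overline{A_wz}|\le1\quad\Longrightarrow\quad|A_wz|\le C(|w|+1)^r.$$

*Proof.* Let $n=|w|\ge1$, and choose $b\in B$ with $|A_wz-b|\le1$. Consider the infinite word $\omega_1\omega_2\cdots=w\,w_0w_0\cdots$. Let $y_0=z,y_1,\dots$ be its trajectory, modified by replacing the state at time $n$ with $b$ and continuing from there. Since $b\in B$, the sequence $y_k$ grows at most polynomially. In triangular coordinates,
$$y_{k+1}^{(j)}=\lambda_j(\omega_{k+1})\,y_k^{(j)}+\xi_k^{(j)},\qquad|\xi_k^{(j)}|\le C\Big(1+\sum_{l<j}|y_k^{(l)}|\Big).$$

We show by induction on $j$ that $|y_k^{(j)}|\le C(n+k+1)^j$ for all $k$, with $C$ independent of $w$ and $b$. The induction hypothesis gives $|\xi_k^{(j)}|\le C(n+k+1)^{j-1}$.

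If $\lambda_j\le1$, sum the recurrence forwards from $y_0$. If $\lambda_j$ is expanding, solve it backwards:
$$y_k^{(j)}=-\sum_{i\ge k}\frac{\xi_i^{(j)}}{\lambda_j(\omega_{k+1}\cdots\omega_{i+1})}.$$
The boundary term vanishes because $y_i$ grows only polynomially. Since $\lambda_j\ge1$ on all letters, all denominators are at least $1$. From $i=\max(k,n)$ on, they grow geometrically at a fixed rate. Hence the sum is at most $C(n+k+1)^j$ in absolute value.

Taking $k=n$ bounds $|b|$, and hence $|A_wz|$. ∎

**Theorem 5 (Soundness).** Every Prob-solvable loop with a straddle-free polynomial lazy RSM is PAST.

*Proof.* By Section 2.3, it suffices to consider an $\epsilon$-ranked pair $(z,T)$ in a system as fixed above. Let $\tau$ be the length of the first block. On $\{T>\tau\}$, the restarted pair satisfies the hypothesis of Lemma 6.

If $|\bar Z_\tau|\ge1$, its expected runtime is at most $C\log(2+K^\tau|z|)=O(\tau)$. Otherwise, Lemma 7 gives $|Z_\tau|=O(\tau^r)$, and its expected runtime is $O(\tau^{2r})$. All moments of $\tau$ are finite, so $\mathbb E(T)<\infty$. ∎

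### 5.4 A Repaired Algorithm

Algorithm 1 of [9] already computes $\min\mathrm{Rec}(u)$ and $\max\mathrm{Rec}(u)$ for the monomials it visits. The repair only has to compare such values with $1$.

```
Algorithm A: ranking rule with multiplier check
Input: a Prob-solvable loop with rational data and guard G > 0

1  if the test of [9, Algorithm 2] does not establish (1) for G:
       return UNKNOWN
2  compute Dep(G)
3  if min Rec(u) < 1 < max Rec(u) for some u in Dep(G):
       return AST
4  return PAST
```

Once (1) is established, line 3 is correct by Theorem 3 and line 4 by Theorem 5. For several classes of loops, the check can be omitted.

**Corollary 1 (Sound Classes).** A polynomial lazy RSM proves PAST of a Prob-solvable loop in each of the following cases:

1. each variable has the same self-coefficient in all its branches;
2. all self-coefficients are at most $1$;
3. for each variable, the self-coefficients are all at least $1$ or all equal to $0$.

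*Proof.* In case 1, every $\mathrm{Rec}(u)$ is a singleton. In case 2, it is contained in $[0,1]$. In case 3, it equals $\{0\}$ or is contained in $[1,\infty)$. ∎

**Example 3 (Algorithm A).** For Program 1b, $\mathrm{Dep}(x)=\{1,t,f,v,y,ty,x\}$. We have $\mathrm{Rec}(f)=\{0,1\}$, $\mathrm{Rec}(v)=\{3\}$ and $\mathrm{Rec}(y)=\mathrm{Rec}(ty)=\{1/2,1\}$. The remaining sets equal $\{1\}$, so the loop is PAST. For Program 1a, the algorithm returns AST.

Corollary 1 confirms the PAST verdicts for Figures 1c and 1d of [9]. Some correct verdicts are lost, as Theorem 2 makes unavoidable. For instance, the running example of [9, Section 5] uses $x:=2x+y^2\ [1/2]\ x/2$ and is not straddle-free. It is PAST for a direct reason: from the tenth iteration on, the left branch always violates its guard $x<100$.

## 6 Related Work

*Witnesses with negative values.* The closest work is by Takisaka, Zhang, Wang and Liu [11], and by Takisaka, Qing and Zhang [12]. Both discuss known counterexamples in which state-dependent probabilities make lazy witnesses unsound even for AST. The first paper proves AST from linear lazy witnesses. The second treats polynomial witnesses and almost sure $\omega$-regular properties, using fractional powers of the witness. Their languages allow conditionals and non-determinism, and their soundness theorems conclude that a property holds with probability one. Thus the AST consequence of Theorem 3 is known. Our contribution is the tail bound, the failure of PAST within Prob-solvable loops, and the criterion that restores it.

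*Optional stopping.* Extensions of optional stopping permit polynomially growing witnesses if the runtime is already known to have an exponential tail [13] or enough finite moments [14]. Schreuder et al. [10] likewise use runtime conditions to justify polynomial invariants. Such hypotheses are not available when PAST is the goal, and Theorem 4 does not need them. Its comparison of successive time scales follows a pattern used by Denisov and Wachtel [4] for random walks in cones. First passage with independent, non-identically distributed increments is analyzed in [3]. Our increments are in general dependent, and their scale can itself be random.

*Other loop classes.* Winkler and Kovács [15] prove PAST for walks whose steps are polynomials in the loop counter, provided that the degree exceeds both that of the drift and a threshold. They allow positive drift, so their result and ours are incomparable. Meyer and Giesl [8] decide PAST on all inputs for loops with linear guards and two commuting, diagonalizable linear updates. Theorem 5 needs neither commutativity nor diagonalizability, but it does need a witness.

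## 7 Conclusion

For Prob-solvable loops, a polynomial ranking supermartingale with no lower bound at exit always gives a polynomial runtime tail, but not always a finite expectation. It gives a finite expectation if no relevant monomial has multipliers on both sides of $1$. No further set of multiplier values can be allowed without also restricting the probabilities or other features of the loop.

Two questions remain open. One is which conditions on the branch probabilities make straddling multipliers harmless. The other is whether Theorem 5 extends to continuous distributions, since our proofs use a positive lower bound on the probability of every branch.
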